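\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\ve}{{\bf e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\DSR}{\operatorname{DSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{The Maximum SOS Rank of Diagonal $m\times n$ Biquadratic Forms with Bounded Coefficients:\\ Between $5m/4$ and $3m+o(m)$ for Fixed $n\ge 3$}
\author{Claude}
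\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sum-of-squares (SOS) rank of diagonal $m\times n$ biquadratic forms $\sum a_{ij}x_i^2y_j^2$ with $a_{ij}\ge0$. For fixed $n$, the Zarankiewicz bound gives examples that need $m+O(1)$ squares, while splitting the columns into pairs gives an upper bound of about $mn/2$. We show that, for bounded coefficients, both estimates are far from the truth.

For the lower bound, we prove that $\sum_i x_i^2(y_1^2+t_iy_2^2+t_i^2y_3^2)$ needs at least $5m/4$ squares whenever the $t_i$ are positive and distinct. The coefficients may be arbitrarily close to $1$.

For the upper bound, we prove that three squares per row are asymptotically enough for every fixed number of columns. If all nonzero coefficients lie in $[1,K]$ and $0<\varepsilon\le1$, then the SOS rank is at most $(3+\varepsilon)m+(128n^3\varepsilon^{-2}\ln(eK))^n$. Hence, for fixed $n\ge3$ and $K>1$, the maximum rank lies between $5m/4$ and $3m+o(m)$.

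For fixed $n$, the bound $3m+o(m)$ extends to forms $\sum_i x_i^2q_i(\vy)$ with positive definite $q_i$ of bounded condition number. Explicit $y$-deficient forms show that this extension fails without the conditioning hypothesis.
\end{abstract}

\section{Introduction}

Let $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$. A real polynomial $P(\vx,\vy)$ that is homogeneous of degree two in each of $\vx$ and $\vy$ is an $m\times n$ \emph{biquadratic form}. If $P$ is a \emph{sum of squares (SOS)} of real bilinear forms, its \emph{SOS rank} $\sos(P)$ is the least number of squares in such a sum. We write $\BSR(m,n)$ for the largest SOS rank in this format. A form is \emph{diagonal} if
\begin{equation}\label{eq:diag}
P(\vx,\vy)=\sum_{i=1}^m\sum_{j=1}^n a_{ij}x_i^2y_j^2,\qquad a_{ij}\ge0,
\end{equation}
and \emph{simple} if moreover every $a_{ij}$ is $0$ or $1$. We call $i$ a row and $j$ a column. The following results are known.

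\begin{itemize}
\item $\BSR(m,2)=m+1$ \cite{BPSV19}.
\item $\BSR(m,3)=2m$ for $m\ge3$ \cite{BDZ26}, and $\BSR(m,4)=8m/3+O(\log\log m)$ \cite{XQ26}.
\item $\BSR(m,n)\ge(1-1/\sqrt2)(n-1)m-o(m)$ for fixed $n$, and $\BSR(n,n)$ has order $n^2$ \cite{BDZ26}.
\item Some simple form has SOS rank $z(m,n)$, the Zarankiewicz number \cite{CQX26}. Counting pairs of columns gives $z(m,n)\le m+\binom n2$.
\item The maximum SOS rank of simple forms is $6$ in format $3\times3$ \cite{XCQ26a} and $7$ in format $4\times3$ \cite{XCQ26b}. Both values equal $z(m,n)$.
\end{itemize}

Xu, Cui and Qi \cite{XCQ26b} also bounded the SOS rank of $4\times3$ diagonal forms, and of the larger class of $y$-deficient forms, by splitting off a column. They asked whether this bound is sharp, and suggested that unequal coefficients might push a diagonal form above all simple forms. We take up both questions in general format.

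Their splitting argument, applied to pairs of columns, gives
\begin{equation}\label{eq:split}
\sos(P)\le\lceil n/2\rceil(m+1)
\end{equation}
for every diagonal form. In the other direction, we know of no lower bound for diagonal forms in the literature beyond $z(m,n)$; the larger lower bounds listed above concern forms with cross terms. So for large $m$ the number of squares needed per row could be anywhere from $1$ to about $n/2$.

Let $\DSR_K(m,n)$ be the maximum SOS rank of the forms \eqref{eq:diag} with all $a_{ij}\in\{0\}\cup[1,K]$. Our main result is that, for fixed $n\ge3$ and $K>1$,
\begin{equation}\label{eq:main}
\frac{5m}{4}\ \le\ \DSR_K(m,n)\ \le\ 3m+o(m).
\end{equation}

The \textbf{lower bound} (Theorem~\ref{thm:lower}) holds for every $m$ and comes from an explicit form with three columns. It shows that unequal coefficients can raise the rank above that of all simple forms by a constant factor. The \textbf{upper bound} (Theorem~\ref{thm:upper}) replaces the slope $\lceil n/2\rceil$ in \eqref{eq:split} by an absolute constant, which is an improvement for $n\ge7$. By the third item above, no such bound holds for general forms. The error term is explicit. It allows $K$ to grow with $m$, provided that $\ln K=o(m^{1/n})$.

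Section 2 treats row-diagonal and $y$-deficient forms, for which splitting can be exact. Section 3 proves the upper bound and derives two consequences. Section 4 proves the lower bound. Section 5 lists the questions that remain open.

\section{Row-Diagonal and $y$-Deficient Biquadratic Forms}

A form $P$ is a sum of $r$ squares exactly when there are real $r\times m$ matrices $A_1,\dots,A_n$ with
\begin{equation}\label{eq:A}
P(\vx,\vy)=\|y_1A_1\vx+\dots+y_nA_n\vx\|^2 .
\end{equation}
The sum of the squared entries of the $A_j$ equals the sum of the coefficients of the monomials $x_i^2y_j^2$ in $P$. Passing to convergent subsequences therefore gives the following standard fact.

\begin{Lem}\label{lem:closed}
For each $r$, the $m\times n$ forms that are sums of at most $r$ squares form a closed set.
\end{Lem}

\begin{Def}
A form is \textbf{row-diagonal} if it equals $\sum_{i=1}^m x_i^2q_i(\vy)$ with positive semidefinite quadratic forms $q_i$. As in \cite{XCQ26b}, a form is \textbf{$y$-deficient} if some variable $y_j$ occurs only in monomials $x_i^2y_j^2$.
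\end{Def}

Diagonal forms belong to both classes. So does the following form, which is defined for odd $n=2h+1\ge3$:
\[
R_{m,n}(\vx,\vy)=\sum_{i=1}^m x_i^2\sum_{l=0}^h\varphi_{il}(\vy)^2,
\qquad \varphi_{i0}=y_n,\qquad \varphi_{il}=y_{2l-1}+t_iy_{2l}\quad(1\le l\le h).
\]
Here $t_1,\dots,t_m$ are distinct real numbers. We compute its rank by the orthogonality argument of \cite{CQX26}, in coordinates adapted to each pair of rows.

\begin{Prop}\label{prop:R}
For odd $n\ge3$, we have $\sos(R_{m,n})=m(n+1)/2$.
\end{Prop}

\begin{proof}
The definition displays $m(h+1)$ squares. Conversely, take a representation \eqref{eq:A} and put $\vv_i(\vy)=\sum_jy_jA_j\ve_i$. Then $\|\vv_i(\vy)\|^2=\sum_l\varphi_{il}(\vy)^2$, and $\varphi_{i0},\dots,\varphi_{ih}$ are linearly independent. Hence $\vv_i(\vy)=\sum_l\varphi_{il}(\vy)\vw_{il}$ for some orthonormal vectors $\vw_{i0},\dots,\vw_{ih}\in\R^r$.

For $i\ne k$, the coefficient of $x_ix_k$ vanishes, so
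\[
\sum_{l,l'=0}^h\varphi_{il}\,\varphi_{kl'}\;\vw_{il}\cdot\vw_{kl'}=0 .
\]
Since $t_i\neq t_k$, the linear forms $y_n,\varphi_{i1},\dots,\varphi_{ih},\varphi_{k1},\dots,\varphi_{kh}$ are coordinates on $\R^n$. The products $\varphi_{il}\varphi_{kl'}$ are distinct monomials in these coordinates, so each inner product above is zero. Thus $\R^r$ contains $m(h+1)$ orthonormal vectors.
\end{proof}

\begin{Cor}\label{cor:R}
For even $m$ and odd $n\ge3$, the maximum SOS rank of row-diagonal $m\times n$ forms is $m(n+1)/2$. For $m\ge3$, the maximum SOS rank of $y$-deficient $m\times3$ SOS forms is $2m$.
\end{Cor}

\begin{proof}
Proposition~\ref{prop:R} gives both lower bounds. For the first upper bound, split the rows into pairs and use $\BSR(2,n)=n+1$ \cite{BPSV19}. The second follows from $\BSR(m,3)=2m$ \cite{BDZ26}.
\end{proof}

\begin{remark}
In format $4\times3$, the bound $9$ of \cite{XCQ26b} for $y$-deficient forms thus improves to $8$ and no further. The improvement is due to \cite{BDZ26}, where forms of rank $2m$ are obtained from quadratic persistence. For $n=3$, Proposition~\ref{prop:R} adds only that this rank occurs within the $y$-deficient class.
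\end{remark}

\section{Diagonal Biquadratic Forms with Bounded Coefficients}

\begin{Thm}[Three squares per row]\label{thm:upper}
Let $K\ge1$ and $0<\varepsilon\le1$. Every diagonal $m\times n$ form $P$ with coefficients in $\{0\}\cup[1,K]$ satisfies
\[
\sos(P)\le(3+\varepsilon)m+\bigl(128\,n^3\varepsilon^{-2}\ln(eK)\bigr)^n .
\]
\end{Thm}

We use two classical results.

\begin{itemize}
\item \textit{The Hurwitz--Radon theorem} \cite{Sh00}. If $M=2^n$, then $(\xi_1^2+\dots+\xi_M^2)(y_1^2+\dots+y_n^2)$ is a sum of $M$ squares of bilinear forms. By linear substitution,
\begin{equation}\label{eq:HR}
\sos\Bigl(\bigl(\xi_1(\vx)^2+\dots+\xi_M(\vx)^2\bigr)\,q(\vy)\Bigr)\le M
\end{equation}
for all linear forms $\xi_\mu$ and every positive semidefinite quadratic form $q$ in $n$ variables.
\item \textit{Hilbert's inequality} \cite{HLP52}. Let $C$ be the $L\times L$ matrix with zero diagonal and $C_{ab}=1/(b-a)$ for $a\ne b$. Its operator norm is at most $\pi$.
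\end{itemize}

By \eqref{eq:HR}, $M$ rows with identical coefficients cost one square each. Theorem~\ref{thm:lower} will show that this fails for rows that are only nearly identical. The next lemma rewrites nearly identical rows in terms of a fixed list of quadratic forms in $\vy$, at the price of a few extra squares.

Fix an integer $L\ge1$ and put
\[
\Gamma=\{1,\dots,L\}^n,\qquad \delta=\frac1{7nL},\qquad
g_p(\vy)=\sum_{j=1}^n\frac{p_j}{L}\,y_j^2\quad(p\in\Gamma).
\]
The forms $\|\vy\|^2\pm g_p(\vy)$ are positive semidefinite.

\begin{Lem}\label{lem:identity}
Let $P=\sum_{p\in\Gamma}\sum_{j=1}^n(1+\eta_{pj})x_p^2y_j^2$, where $0\le\eta_{pj}\le\delta$. There are linear forms $\xi_p^+,\xi_p^-,\xi_p^0$ in $\vx$, for $p\in\Gamma$, and a sum $E$ of $nL^{n-1}$ squares of bilinear forms, such that
\begin{equation}\label{eq:identity}
P=\sum_{p\in\Gamma}\Bigl[(\xi_p^+)^2\bigl(\|\vy\|^2+g_p\bigr)+(\xi_p^-)^2\bigl(\|\vy\|^2-g_p\bigr)+(\xi_p^0)^2\,\|\vy\|^2\Bigr]+E .
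\end{equation}
\end{Lem}

\begin{proof}
Put $s_{pj}=\sqrt{\eta_{pj}}$. A \emph{$j$-line} is a set of $L$ points of $\Gamma$ that agree in all coordinates other than the $j$th. There are $L^{n-1}$ such lines for each $j$. Write $p\sim_jp'$ if $p$ and $p'$ are distinct points of one $j$-line. Sums over $p\sim_jp'$ run over ordered pairs.

\medskip
\noindent\textbf{One square for each line.}
Define
\[
E=\sum_{j=1}^n\ \sum_{j\text{-lines }\Lambda}\Bigl(y_j\sum_{p\in\Lambda}s_{pj}x_p\Bigr)^2,
\qquad
F=\sum_{j=1}^ny_j^2\sum_{p\sim_jp'}s_{pj}s_{p'j}\,x_px_{p'} .
\]
Expanding $E$ gives $\sum_{p,j}\eta_{pj}x_p^2y_j^2+F$. Therefore
\begin{equation}\label{eq:EF}
P=\|\vx\|^2\|\vy\|^2+E-F .
\end{equation}

\noindent\textbf{The cross terms.}
Define linear forms
\[
u_p=L\sum_{j=1}^n\ \sum_{p':\,p'\sim_jp}\frac{s_{pj}s_{p'j}}{p'_j-p_j}\,x_{p'}\qquad(p\in\Gamma).
\]
If $p\sim_jp'$, then $L(g_p-g_{p'})=(p_j-p'_j)y_j^2$. Symmetrizing in $p$ and $p'$, we obtain
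\begin{equation}\label{eq:cross}
2\sum_{p\in\Gamma}x_pu_p\,g_p
=\sum_{j=1}^n\sum_{p\sim_jp'}s_{pj}s_{p'j}\,x_px_{p'}\,\frac{L(g_p-g_{p'})}{p'_j-p_j}
=-F .
\end{equation}

\noindent\textbf{Positivity of the remainder.}
The map $\vx\mapsto\vu=(u_p)$ is a sum of $n$ matrices. The $j$th is block diagonal, with one block for each $j$-line. Each block has the form $L\,\Delta C\Delta$, where $\Delta$ is diagonal with entries $s_{pj}\le\sqrt\delta$. Hilbert's inequality gives
\[
\|\vu\|\le nL\pi\delta\,\|\vx\|\le\tfrac12\|\vx\| .
\]
So $\frac12\|\vx\|^2-2\|\vu\|^2$ is a positive semidefinite quadratic form in $|\Gamma|$ variables. Write it as $\sum_{p\in\Gamma}(\xi_p^0)^2$.

Finally, put $\xi_p^\pm=\frac12x_p\pm u_p$. Then
\[
(\xi_p^+)^2\bigl(\|\vy\|^2+g_p\bigr)+(\xi_p^-)^2\bigl(\|\vy\|^2-g_p\bigr)
=\bigl(\tfrac12x_p^2+2u_p^2\bigr)\|\vy\|^2+2x_pu_p\,g_p .
\]
By \eqref{eq:cross}, the sum over $p$ in \eqref{eq:identity} equals $\|\vx\|^2\|\vy\|^2-F$. Now \eqref{eq:EF} completes the proof.
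\end{proof}

\begin{remark}
Identity \eqref{eq:cross} rests on the fact that the commutator of $C$ with $\operatorname{diag}(1,\dots,L)$ is a nonzero scalar matrix plus a matrix of rank one. This relation is familiar from Calogero--Moser systems \cite{KKS78}. The grid $\Gamma$ lets us use it for all $n$ columns with a single vector $\vu$. This is why the leading constant in Theorem~\ref{thm:upper} does not depend on $n$.
\end{remark}

\begin{Prop}\label{prop:block}
A diagonal form with $B=2^nL^n$ rows, $n$ columns and all coefficients in $[1,1+\delta]$ has SOS rank at most $(3+n/L)B$.
\end{Prop}

\begin{proof}
Divide the rows into $M=2^n$ groups, index each group by $\Gamma$, and apply Lemma~\ref{lem:identity} to each group. The linear forms in \eqref{eq:identity} depend on the group, but their $3L^n$ quadratic multipliers in $\vy$ do not. Add the $M$ identities term by term and apply \eqref{eq:HR} to each of the $3L^n$ resulting products. This uses $3L^nM=3B$ squares. The terms $E$ contribute $MnL^{n-1}=nB/L$ more.
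\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L=\lceil n/\varepsilon\rceil$, so that $n/L\le\varepsilon$ and $L\le2n/\varepsilon$. Define the \emph{type} $(c_1,\dots,c_n)$ of row $i$ as follows. If $a_{ij}=0$, let $c_j=0$. Otherwise let $c_j$ be the largest integer power of $1+\delta$ not exceeding $a_{ij}$. Since
\[
\ln(1+\delta)\ge\frac{\delta}{1+\delta}\ge\frac1{8nL},
\]
there are at most $(2+8nL\ln K)^n$ types.

For rows of a given type, $a_{ij}=c_j(1+\eta_{ij})$ with $0\le\eta_{ij}\le\delta$. The subform on any $B$ such rows is therefore obtained from a form in Proposition~\ref{prop:block} by substituting $\sqrt{c_j}\,y_j$ for $y_j$. It is a sum of at most $(3+\varepsilon)B$ squares.

Divide the rows of each type into blocks of size $B$, leaving fewer than $B$ rows over. All the blocks together cost at most $(3+\varepsilon)m$ squares. Each leftover row costs at most $n$. Since $n2^n\le4^n$, the total cost of the leftover rows is at most
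\[
n\,2^nL^n(2+8nL\ln K)^n\le\bigl(32\,nL^2\ln(eK)\bigr)^n\le\bigl(128\,n^3\varepsilon^{-2}\ln(eK)\bigr)^n .\qedhere
\]
\end{proof}

\subsection{Two Consequences of the Bound}

Theorem~\ref{thm:upper} is strongest when $m$ is much larger than $n$. Combined with column splitting, it also applies to square formats.

\begin{Cor}\label{cor:square}
Let $m\ge3$, and let $P$ be a diagonal $m\times n$ form with coefficients in $\{0\}\cup[1,K]$. If
\[
\nu=\left\lfloor\frac{\ln m}{\ln\bigl(128(\ln m)^3\ln(eK)\bigr)}\right\rfloor\ge1,
\]
then $\sos(P)\le5m\lceil n/\nu\rceil$. In particular, for fixed $c>0$, diagonal $n\times n$ forms with coefficients in $\{0\}\cup[1,n^c]$ have SOS rank $O(n^2\ln\ln n/\ln n)$.
\end{Cor}

\begin{proof}
Since $\nu\le\ln m$, we have $(128\nu^3\ln(eK))^\nu\le m$. Split the columns into $\lceil n/\nu\rceil$ groups of size at most $\nu$. By Theorem~\ref{thm:upper} with $\varepsilon=1$, each group costs at most $5m$ squares.
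\end{proof}

Because the leading constant does not depend on $n$, we can also introduce extra columns to absorb cross terms in $\vy$.

\begin{Cor}\label{cor:rowdiag}
Fix $n$, $\kappa\ge1$ and $0<\varepsilon\le1$. There is a constant $C_0=C_0(n,\kappa,\varepsilon)$ such that
\[
\sos\Bigl(\sum_{i=1}^mx_i^2q_i(\vy)\Bigr)\le(3+\varepsilon)m+C_0
\]
whenever each $q_i$ is positive definite and its largest eigenvalue is at most $\kappa$ times its smallest.
\end{Cor}

\begin{proof}
After rescaling the $x_i$, we may assume $\|\vy\|^2\le q_i\le\kappa\|\vy\|^2$. Let $\mathcal Q$ be the compact set of quadratic forms $q$ with $\frac12\|\vy\|^2\le q\le\kappa\|\vy\|^2$. Cover $\mathcal Q$ by finitely many closed cubes inside the positive definite cone. Write each vertex of these cubes as a sum of squares of linear forms, and list all these linear forms as $\varphi_1,\dots,\varphi_N$. Then every member of $\mathcal Q$ equals $\sum_jc_j\varphi_j^2$ with $0\le c_j\le1$.

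Choose $\theta>0$ with $\theta\sum_j\varphi_j^2\le\frac12\|\vy\|^2$. Then $q_i-\theta\sum_j\varphi_j^2\in\mathcal Q$, so
\[
q_i=\sum_{j=1}^Na_{ij}\bigl(\sqrt\theta\,\varphi_j\bigr)^2,\qquad 1\le a_{ij}\le1+1/\theta .
\]
Both $N$ and $\theta$ depend only on $n$ and $\kappa$. Apply Theorem~\ref{thm:upper} to the diagonal $m\times N$ form with coefficients $a_{ij}$, and substitute $\sqrt\theta\,\varphi_j(\vy)$ for its $j$th column variable.
\end{proof}

\begin{remark}
The bound on the condition number cannot be omitted. By Lemma~\ref{lem:closed} and Proposition~\ref{prop:R}, the form $R_{m,n}+\tau\|\vx\|^2\|\vy\|^2$ has SOS rank at least $m(n+1)/2$ for all sufficiently small $\tau>0$. It is $y$-deficient and row-diagonal, and all its $q_i$ are positive definite. For odd $n\ge7$, its rank is at least $4m$.
\end{remark}

\section{A Diagonal Form Requiring $5m/4$ Squares}

For the lower bound we choose the coefficients in each row to form a geometric progression. The proof constructs a subspace that is large when the number of squares is small, and then shows that its dimension is at most $m/2$.

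\begin{Thm}[A lower bound for diagonal forms]\label{thm:lower}
Let $t_1,\dots,t_m$ be distinct positive real numbers. The form
\[
Q(\vx,\vy)=\sum_{i=1}^mx_i^2\bigl(y_1^2+t_iy_2^2+t_i^2y_3^2\bigr)
\]
satisfies $\sos(Q)\ge5m/4$. Consequently, $\DSR_K(m,n)\ge5m/4$ for all $m\ge1$, $n\ge3$ and $K>1$.
\end{Thm}

\begin{proof}
Take a representation \eqref{eq:A} of $Q$ with $r$ squares, and let $T=\operatorname{diag}(t_1,\dots,t_m)$. Comparing the coefficients of $y_j^2$ gives
\[
A_1^\top A_1=I,\qquad A_2^\top A_2=T,\qquad A_3^\top A_3=T^2 .
\]
For $j\ne l$, the coefficient of $y_jy_l$ vanishes, so $A_j^\top A_l$ is skew-symmetric. Equivalently,
\begin{equation}\label{eq:exchange}
A_j\vu\cdot A_l\vv=-A_l\vu\cdot A_j\vv\qquad(\vu,\vv\in\R^m,\ j\ne l).
\end{equation}
Put
\[
k=r-m\ge0,\qquad S=A_1^\top A_3,\qquad H=T+\ii S,
\]
where $\ii=\sqrt{-1}$. The matrix $A_1A_1^\top$ is the orthogonal projection onto the range of $A_1$, and it sends $A_3\vv$ to $A_1S\vv$. Hence, in the Hermitian norm,
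\begin{equation}\label{eq:pyth}
\|T\vv\|^2=\|A_3\vv\|^2=\|S\vv\|^2+\|A_3\vv-A_1S\vv\|^2\qquad(\vv\in\C^m).
\end{equation}

\medskip
\noindent\textbf{Step 1: $H$ is invertible.}
Suppose that $H\vv=0$, that is, $S\vv=\ii T\vv$. Then $\|S\vv\|=\|T\vv\|$, so \eqref{eq:pyth} gives $A_3\vv=A_1S\vv$. Multiplying by $A_3^\top$ and using $A_3^\top A_1=-S$, we get
\[
T^2\vv=-S^2\vv=-\ii\,ST\vv .
\]
Thus $H(T\vv)=0$, and the kernel of $H$ is invariant under $T$.

If this kernel were nonzero, it would contain an eigenvector of $T$. As the $t_i$ are distinct, it would then contain a coordinate vector $\ve_i$. But $S$ is skew-symmetric, so $\ve_i^\top H\ve_i=t_i\ne0$. Hence the kernel is zero.

\medskip
\noindent\textbf{Step 2: orthogonality on a large subspace.}
Let
\[
W=\{\vv\in\R^m:\ A_2\vv\text{ and }A_3\vv\text{ lie in the range of }A_1\}.
\]
The range of $A_1$ has codimension $k$ in $\R^r$, so $\dim W\ge m-2k$.

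Let $\vv\in W$. Then $A_3\vv=A_1S\vv$, and $A_2\vv=A_1\vw$ for some $\vw\in\R^m$. Using these two relations alternately with \eqref{eq:exchange}, we find
\[
\begin{aligned}
T\vv\cdot S\vv
&=A_2\vv\cdot A_2S\vv
=A_1\vw\cdot A_2S\vv
=-A_2\vw\cdot A_1S\vv\\
&=-A_2\vw\cdot A_3\vv
=A_3\vw\cdot A_2\vv
=A_3\vw\cdot A_1\vw=0 .
\end{aligned}
\]
The last equality is \eqref{eq:exchange} with both vectors equal to $\vw$. Moreover, $\|T\vv\|=\|S\vv\|$ by \eqref{eq:pyth}. Therefore
\begin{equation}\label{eq:iso}
(H\vv)^\top(H\vv)=\|T\vv\|^2-\|S\vv\|^2+2\ii\;T\vv\cdot S\vv=0\qquad(\vv\in W).
\end{equation}

\medskip
\noindent\textbf{Step 3: the dimension count.}
Let $U\subseteq\C^m$ be the complex span of $HW$. By Step 1, its complex dimension equals the real dimension of $W$. By polarizing \eqref{eq:iso}, we see that the nondegenerate symmetric bilinear form $(\vu,\vv)\mapsto\vu^\top\vv$ on $\C^m$ vanishes on $U\times U$. So $U$ lies in its own orthogonal complement for this form, and $\dim U\le m/2$. It follows that
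\[
m-2k\le\dim W\le m/2 .
\]
Thus $k\ge m/4$ and $r\ge5m/4$.

For the last assertion, choose distinct $t_i\in[1,\sqrt K]$ and give the coefficient $1$ to every term in columns $4,\dots,n$. Setting $y_4=\dots=y_n=0$ recovers $Q$ and does not increase the SOS rank.
\end{proof}

\begin{remark}
Every simple $m\times3$ form has SOS rank at most $m+5$. To see this, group its rows by their supports. A row with one term costs one square. Rows with the same two-element support cost two squares per pair, so each of the three such supports contributes at most one extra square. Full rows cost four squares per group of four, by Euler's identity, and a remainder of one, two or three full rows costs at most $3$, $4$ or $4$ squares.

Hence, for $m\ge21$, the form $Q$ needs more squares than every simple form of the same format. This confirms, for larger $m$, the possibility raised in \cite{XCQ26b}.
\end{remark}

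\begin{remark}
By Lemma~\ref{lem:closed}, the lower bound holds on a nonempty open set of coefficient matrices. It cannot hold for all choices of the $t_i$: if $4$ divides $m$ and every $t_i$ equals $1$, then $\sos(Q)=m$. An arbitrarily small change in the coefficients of this form can therefore cost at least $m/4$ additional squares.
\end{remark}

\begin{remark}
Normalizing one of three matrices and comparing the other two follows the pattern of Strassen's lower bound for tensor rank \cite{St83}. In Step 1, equality in a norm inequality produces an invariant subspace, much as in Choi's treatment of equality in the Schwarz inequality for positive maps \cite{Ch74}.
\end{remark}

\section{Conclusion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. Splitting the rows shows that $\DSR_K(m,n)$ is subadditive in $m$, so the limit below exists. For every $n\ge3$ and $K>1$ we have
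\[
\frac54\ \le\ \lim_{m\to\infty}\frac{\DSR_K(m,n)}{m}\ \le\ 3 .
\]
Thus, for diagonal forms with bounded coefficients and many rows, the Zarankiewicz bound is too small by a constant factor, and the splitting bound \eqref{eq:split} is too large by a factor of order $n$. For unrestricted row-diagonal forms with $m$ even and $n$ odd, splitting the rows into pairs gives the exact maximum.

We leave three questions open.

\begin{enumerate}
\item \textbf{The exact constant.} We have not determined the limit above for any $n\ge3$. For $n=3$ it lies in $[5/4,2]$, since $\BSR(m,3)=2m$.

\item \textbf{Unbounded coefficients.} The proof of Theorem~\ref{thm:upper} needs many rows of nearly the same shape. Is there an absolute constant $c$ such that, for each fixed $n$, all diagonal forms have SOS rank at most $cm+o(m)$? Proposition~\ref{prop:R} shows that the corresponding statement for row-diagonal forms is false.

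\item \textbf{The format $4\times3$.} By \cite{XCQ26b} and \cite{BDZ26}, the maximum SOS rank of diagonal $4\times3$ forms is $7$ or $8$. Our bounds do not decide between these values.
\end{enumerate}

\end{document}
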